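# Marginal Likelihood Computation for Low-Noise Hyperbolic Maps of the Torus via Two-Filter Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-filter estimate of the marginal likelihood joins a forward and a backward particle filter at a time chosen by the user. This note asks what that choice can achieve when the hidden dynamics are chaotic and the dynamical noise level $\epsilon$ is small. For hyperbolic automorphisms of the torus observed in additive noise, no meeting time works. On a long record of $T$ observations from the model, filters with limited look-ahead underestimate the likelihood by a factor exponential in $T$, with high probability, unless the number $N$ of particles exceeds $\min(\epsilon^{-c},e^{cT})$. We then construct a positive unbiased estimate by running the filters on pseudo-orbits and shadowing them. For log-Lipschitz observation and initial densities, its relative variance is at most $(1+B/N)^T-1$, where $B$ depends neither on $T$ nor on the noise, which may be zero. This holds for an explicit class of perturbed hyperbolic linear maps under any additive noise. A forward-only version covers every $C^2$ Anosov diffeomorphism of the torus under sufficiently small noise.

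## 1 Introduction

A hidden Markov model consists of an unobserved Markov chain $(X_n)$ and observations $(Y_n)$ that are conditionally independent given the chain, with densities $g(y_n|x_n)$. Here the chain is a dynamical system on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$:
$$X_1\sim\mu(x)dx,\qquad X_n=S(X_{n-1})+V_n \pmod 1. \tag{1}$$
The $V_n$ are independent with law $\nu$ on $[-\frac12,\frac12]^d$. This law need not have a density, and $\nu=\delta_0$ is allowed. Given data $y_{1:T}$, we wish to compute the marginal likelihood $Z=p(y_{1:T})$.

Sequential Monte Carlo (SMC) with $N\ge T$ particles estimates $Z$ without bias, with relative variance $\mathcal O(T/N)$ when the chain mixes well [4]. Persing and Jasra [15] showed that unbiasedness survives when a forward filter is joined to a backward one at a meeting time $t$, as in the smoothers of [2, 9]. They remark that $t$ should favour whichever filter performs better. What makes one direction better than the other, and what can be done if both are bad? Their assumptions, like those of the time-uniform results in [13], bound the transition density above and below, so that both directions behave well. We study the opposite regime, in which $S$ is chaotic and the noise is small or absent.

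This regime is known to be difficult. Fasiolo, Pya and Wood [8] document the collapse of particle likelihood estimates as the noise decreases. For deterministic systems one usually adds artificial noise to separate resampled particles [16], which changes the model. The exact filter is nevertheless stable for expanding and hyperbolic maps [3, 14]. The closest algorithmic work known to us is that of Du and Smith [6], who use pseudo-orbits to find trajectories of high likelihood. We know of no earlier estimate of $Z$ for such models with an $\mathcal O(T/N)$ relative variance bound that is uniform in the noise.

The contributions are as follows.

1. For linear maps with additive observation noise, we show that direction matters. If the map is expanding, the forward filter fails at low noise and the backward filter does not. If it is a hyperbolic automorphism, every meeting time fails. The negative results concern filters with limited look-ahead and data drawn from the model.
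2. We introduce an estimate in which the stable coordinates are computed forwards and the unstable coordinates backwards, so that the two passes meet at every time.
3. We prove that this estimate is unbiased, with relative variance $\mathcal O(T/N)$ for $N\geq T$, uniformly in the noise. We assume log-Lipschitz densities, and either a hyperbolic linear map with a limited nonlinear perturbation, or an Anosov diffeomorphism with small noise.

Section 2 contains the estimate and the results, Section 3 some examples, and Section 4 a discussion. The proofs are in the appendices.

## 2 Two-Filter Estimation at Low Noise

### 2.1 Forward and Backward Filters

Put $g_1(x)=\mu(x)g(y_1|x)$ and $g_n(x)=g(y_n|x)$ for $n\ge2$. Fix a norm $|\cdot|$ on $\mathbb R^d$, with operator norm $\|\cdot\|$. An integer matrix $A$ is *hyperbolic* if it has no eigenvalue of modulus one. Let $P^s,P^u$ be the spectral projections onto its stable and unstable subspaces $E^s,E^u$, and set
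$$G_j=A^jP^s\quad(j\ge0),\qquad G_j=-A^jP^u\quad(j<0),\qquad K=\sum_{j\in\mathbb Z}\|G_j\|.$$
Negative powers of $A$ are taken on $E^u$.

By a *forward filter with look-ahead $\ell$* we mean any algorithm that produces measures $\gamma_n^N=\sum_{i=1}^Nw_n^i\delta_{x_n^i}$, with $w_n^i\geq0$, subject to two conditions.

- The measure $\gamma^N_n$ is a function of $y_{1:n+\ell}$ and of the random numbers $\mathcal U_n$ used up to step $n$. These are independent of the data.
- For fixed data and $\varphi\ge0$, we have $\mathbb E\gamma_1^N(\varphi)=\int g_1\varphi\,dx$ and
$$\mathbb E[\gamma_n^N(\varphi)\,|\,\mathcal U_{n-1}]=\int\gamma_{n-1}^N(dx)\,\nu(dv)\,(g_n\varphi)(S(x)+v).$$

This allows arbitrary proposals, auxiliary weights and unbiased resampling schemes. It excludes MCMC moves and the resampling of past states. A *backward filter* is a forward filter for the time-reversed model. When Lebesgue measure is invariant, the backward algorithm of [15] is of this kind, once its weights are divided by its artificial priors $\xi_n$. It has look-ahead $\ell$ if $\xi_n$ and the proposals use only $y_{n-\ell:T}$.

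A *two-filter estimate with meeting time $t$* is any $\widehat Z\ge0$ such that, for fixed data,
$$\mathbb E[\widehat Z\,|\,\mathcal U_{t-1}]=\int\gamma^N_{t-1}(dx)\,p(y_{t:T}|X_{t-1}=x) \tag{2}$$
if $t>1$, and the time-reversed identity holds if $t<T$. The $\mathcal O(N)$ and $\mathcal O(N^2)$ estimates of [15] both have this property. So do the usual forward estimate ($t=T$) and the purely backward one ($t=1$).

### 2.2 The Choice of Direction

**Theorem 2.1.** *Let $S(x)=Ax$ with $A$ hyperbolic and $\det A\neq0$. Let $\mu$ be uniform and $|V_n|\le\epsilon$. Let $g(y|x)=\chi(y-x)$, where $\chi$ is a non-constant density on $\mathbb T^d$ with Lipschitz logarithm. There are constants $c,B>0$, depending only on $A$ and $\chi$, with the following properties.*

1. *Let $L$ be an integer with $1\le L\le\min\{c\log(1/\epsilon),T/8\}$. Every two-filter estimate with $N\le e^{cL}$, look-ahead $\ell\le L$ and meeting time $t\ge T/2$ satisfies*
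$$\mathbb E\big[(\widehat Z/Z)^{1/2}\big]\le e^{-cT},$$
*where the expectation is over the algorithm and over data drawn from the model.*
2. *If $|\det A|=1$, the same conclusion holds for every meeting time.*
3. *If $E^s=\{0\}$, the bootstrap filter of the reversed chain has $\operatorname{Var}(\widehat Z/Z)\le(1+B/N)^T-1$, for all data and all $\epsilon\ge0$.*

In the first two cases, $\widehat Z\le e^{-cT}Z$ with probability at least $1-e^{-cT/2}$. The reason is that a particle fixes the orbit for about $\log(1/\epsilon)$ steps. Throughout those steps the exact filter remains uncertain along $E^u$, and $N$ points cannot represent this uncertainty. The backward filter has the same problem along $E^s$. In particular, no $\xi_n$ built from a bounded number of earlier observations can help.

### 2.3 A Shadowing Estimate of the Marginal Likelihood

Theorem 2.1 suggests choosing a direction of time separately for each direction in space. We assume (A1) and one of (A2), (A3).

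**(A1)** Each $\log g_n$ is Lipschitz with constant $\Lambda$.

**(A2)** $S(x)=Ax+\phi(x)$, where $A$ is a hyperbolic integer matrix, $\phi$ is periodic and $C^2$, and $K\sup_x\|D\phi(x)\|<1$.

**(A3)** $S$ is a $C^2$ Anosov diffeomorphism of $\mathbb T^d$.

The method uses a size $\delta>0$ and a smooth field of projections $P(z)$. Under (A2), take $\delta=\frac12$ and $P\equiv P^s$. Under (A3), $\delta$ is small and $P$ is a smooth approximation of the stable projection; both are chosen in Appendix B.

The particles will not follow (1). They follow the *reference chain* $\omega_n=(z_n,v_n)$, where
$$z_1\text{ is uniform},\qquad z_n=S(z_{n-1})+u_n\pmod 1,$$
and $u_n\sim\mathrm{Unif}[-\delta,\delta)^d$ and $v_n\sim\nu$ are all independent. Under (A2), the $\omega_n$ are i.i.d.

Given $\omega_{p:q}$, and lifting $S$ to $\mathbb R^d$, solve for $e_{p:q}$:
$$e_n=S(z_{n-1}+e_{n-1})-S(z_{n-1})+v_n-u_n\quad(p<n\le q),\qquad P(z_p)e_p=0,\quad P(z_q)e_q=e_q. \tag{3}$$
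Lemma B.1 shows that the solution is unique (under (A3), unique among small sequences). The points $x_n=z_n+e_n$ satisfy $x_n=S(x_{n-1})+v_n$, so they form an exact trajectory of (1). Let $J_{p,q}$ be the Jacobian determinant of $z_p\mapsto x_p$, with the $u_n$ and $v_n$ held fixed, and define
$$\Gamma_{p,q}(\omega_{p:q})=J_{p,q}\prod_{n=p}^qg_n(x_n).$$
We set $\Gamma=1$ on empty intervals. Under (A2),
$$J_{p,q}=\frac{\det\big(P^uDS(z_{q-1})\cdots DS(z_p)|_{E^u}\big)}{\det\big(P^uDS(x_{q-1})\cdots DS(x_p)|_{E^u}\big)}, \tag{4}$$
and (10) gives the general formula. For a window length $h\ge1$, the incremental weights are
$$\overrightarrow W_n=\frac{\Gamma_{1\vee(n-h),\,n}}{\Gamma_{1\vee(n-h),\,n-1}},\qquad \overleftarrow W_n=\frac{\Gamma_{n,\,T\wedge(n+h)}}{\Gamma_{n+1,\,T\wedge(n+h)}}.$$

Choose any $t\in\{1,\dots,T\}$ under (A2), and $t=T$ under (A3).

- **Step 1.** For $n=1,\dots,t-1$, generate $N$ paths independently, given the previous generation. Each selects a path from time $n-1$ with probability proportional to $\overrightarrow W_{n-1}$ (if $n>1$), and appends $\omega_n$ drawn from the reference chain. Denote the new weights by $\overrightarrow W_n^i$.
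- **Step 2.** For $n=T,\dots,t+1$, do the same backwards. Select with the weights $\overleftarrow W_{n+1}$ (if $n<T$), and prepend an independent $\omega_n$.
- **Step 3.** Independently for $l=1,\dots,N$, select a forward path with probability proportional to $\overrightarrow W_{t-1}$ and a backward path with probability proportional to $\overleftarrow W_{t+1}$, omitting an empty side. Draw $\omega_t$ from the reference chain, and call the joined path $\omega^l_{1:T}$.

Write $\overrightarrow\Gamma_n=\prod_{k\le n}\overrightarrow W_k$ and $\overleftarrow\Gamma_n=\prod_{k\ge n}\overleftarrow W_k$. The estimate is
$$\widehat Z=\prod_{n<t}\Big(\frac1N\sum_{i}\overrightarrow W_n^i\Big)\prod_{n>t}\Big(\frac1N\sum_{i}\overleftarrow W_n^i\Big)\;\frac1N\sum_{l=1}^N\frac{\Gamma_{1,T}}{\overrightarrow\Gamma_{t-1}\overleftarrow\Gamma_{t+1}}(\omega^l_{1:T}). \tag{5}$$

Several ingredients are borrowed. Step 3 is the $\mathcal O(N)$ join of [9, 15]. Problem (3) is a finite-time form of the shadowing lemma [11], and its solution by forward and backward sweeps is used in [10]. Backward iteration for estimating chaotic signals appears in [12]. Linear toral maps are coded by sums of the form $\sum_kG_{n-k}u_k$ in [7]. Correcting an implicit map by its Jacobian is the device of [5].

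### 2.4 Unbiasedness and Relative Variance

**Theorem 2.2.** *Assume (A1) and one of the following:*

- *(A2) holds, and $\nu$ and $t$ are arbitrary;*
- *(A3) holds, $t=T$, and $\nu$ is supported in $[-\delta,\delta]^d$, where $P$ and $\delta$ are chosen as in Appendix B and depend only on $S$.*

*Then the estimate (5) is positive and $\mathbb E\widehat Z=Z$, for all $N$ and $h$. Moreover, there is a constant $B$, depending only on $S$ and $\Lambda$, such that for all $T\ge2$, $h\ge B\log T$ and $N\geq1$,*
$$\operatorname{Var}(\widehat Z/Z)\le\Big(1+\frac BN\Big)^T-1 .$$

The bound holds for every data sequence satisfying (A1), and it includes deterministic dynamics.

**Remark 2.1.** Equation (3) is solved by iterating a contraction. One iteration consists of a forward recursion for the stable components and a backward recursion for the unstable ones. If $S$ is linear, one iteration is exact. In general, $\mathcal O(\log T)$ iterations give each $\Gamma$ to a relative error of any fixed negative power of $T$. Such errors in the incremental weights cause no bias, provided that the same values are used in the denominator in (5). A relative error in $\Gamma_{1,T}$ changes $\widehat Z$ by at most the same relative amount. For fixed $d$ and $h\asymp\log T$, the total cost is $\mathcal O(NT\log^2T)$ arithmetic operations and function evaluations.

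**Remark 2.2.** Multiplying the $l$th summand in (5) by $\varphi(x^l_{1:T})$, for bounded $\varphi$, gives an unbiased estimate of $Z\,\mathbb E[\varphi(X_{1:T})|y_{1:T}]$, by the same proof. Since $\widehat Z$ is positive and unbiased, it can also be used within particle MCMC [1].

## 3 Examples

### 3.1 The Cat Map

Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. In the Euclidean norm $K=\sqrt5$, so (A2) allows any periodic $C^2$ perturbation with $\sup\|D\phi\|<1/\sqrt5$. Take $\phi=0$ and $\mu$ uniform, and observe the first coordinate through $\chi(y)\propto\exp(\cos2\pi y^{(1)})$.

If $\epsilon\le e^{-T}$, Theorem 2.1 shows that every two-filter estimate with bounded look-ahead needs a number of particles exponential in $T$. For the new estimate, $J_{p,q}=1$ and
$$x_n=z_n+\sum_{k=p+1}^qG_{n-k}(v_k-u_k).$$
By Theorem 2.2, $N\ge BT$ particles give a relative variance of at most $e-1$.

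### 3.2 Contracting and Expanding Maps

If $A=0$, then $K=1$ and (A2) says that $S$ is a contraction. Here $x_p=z_p$ and $J_{p,q}=1$. With $h\ge T$, Step 1 is the bootstrap filter with a uniform initial proposal.

If $S(x)=2x+\frac a{2\pi}\sin2\pi x$ on the circle, then again $K=1$. Condition (A2) becomes $|a|<1$, which is exactly the range in which $S$ is uniformly expanding in one step. Now $x_q=z_q$, and the trajectory is built backwards along inverse branches. The two classical directions are therefore the two extreme cases of (3).

## 4 Discussion

For the linear maps of Theorem 2.1, the better direction at low noise is determined by the dynamics, and for hyperbolic automorphisms neither direction is adequate. Moving the meeting time cannot repair this. Splitting the tangent space can, and it restores the variance bound that is familiar from strongly mixing models.

The results have limits. The constant $B$ has not been optimized and may grow exponentially with $d$ and $\Lambda$. In low dimension, discretizing the transfer operator remains an alternative, and we report no simulations. Assumption (A1) excludes a known initial state. Under (A3), the user must supply an approximate hyperbolic splitting. Finally, the proofs need uniform hyperbolicity, so they do not cover the logistic and Ricker maps studied in [6, 8].

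## Appendix A. Proof of Theorem 2.1

Let $\Lambda$ be the Lipschitz constant of $\log\chi$. For a measure $\eta$ on $\mathbb T^d$, write $\hat\eta(k)=\int e^{2\pi\mathrm i k\cdot x}\eta(dx)$.

**Part 1: one prediction step.** Since $\chi$ is not constant, $\hat\chi(k)\ne0$ for some $k\in\mathbb Z^d\setminus\{0\}$. This $k$ is not orthogonal to $E^u$. Otherwise the integer vectors $(A^\top)^jk$ would tend to zero, which is impossible as $\det A\ne0$. Choose $\zeta\in E^u$ with $k\cdot\zeta=\frac12$, and put $\alpha=e^{-\Lambda K|\zeta|}$.

Let $\eta$ be the law of $X_j$ given $y_{1:j-1}$. Translating $X_1$ by $A^{1-j}\zeta$ preserves the prior law of $(X_1,V_{2:j})$ and translates each $X_i$ by $A^{i-j}\zeta$. It therefore changes $\prod_{i<j}\chi(y_i-X_i)$ by a factor between $\alpha$ and $1/\alpha$. Hence $\eta(F)\ge\alpha\,\eta(F(\cdot+\zeta))$ for every $F\ge0$. Taking $F(x)=1-\cos(2\pi k\cdot x-\arg\hat\eta(k))$ gives
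$$1-|\hat\eta(k)|\ge\alpha(1+|\hat\eta(k)|)\ge\alpha .$$

Next, let $\eta'$ be the law of $X_j$ given $X_n=x$ and $y_{n+1:j-1}$, where $n<j\le n+2L$. It is supported within distance $\epsilon(2\|A\|)^{2L}$ of $A^{j-n}x$. We have $\epsilon\le e^{-L/c}$ and $L\geq1$. So for $c$ small enough, this distance is so small that $|\hat\eta'(k)|\ge1-\alpha/2$.

The two predictive densities of $Y_j$ are $\eta*\chi$ and $\eta'*\chi$. Comparing their $k$th Fourier coefficients shows that their total variation distance is at least $\tau=\alpha|\hat\chi(k)|/4$. Their Hellinger affinity is then at most $\sqrt{1-\tau^2}=:e^{-c_1}$, whatever the earlier observations. Put $y'=y_{n+\ell+1:n+\ell+L}$. Integrating out its coordinates from last to first, we obtain, for every $x$,
$$\int\big\{p(y'|X_n=x,y_{n+1:n+\ell})\;p(y'|y_{1:n+\ell})\big\}^{1/2}dy'\le e^{-c_1L}. \tag{6}$$

**Part 1: iteration over blocks.** For $n+\ell\le m\le T$, define
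$$R_{n,m}=\frac{\sum_iw_n^i\,p(y_{n+1:m}|X_n=x_n^i)}{p(y_{1:m})},\qquad R_n=R_{n,n+\ell}.$$
The variable $R_n$ is determined by $\mathcal G_n=\sigma(\mathcal U_n,Y_{1:n+\ell})$. When $R_n>0$, there are $\mathcal G_n$-measurable probabilities $\bar w^i$ such that
$$R_{n,m}=R_n\,\frac{\sum_i\bar w^i\,p(y_{n+\ell+1:m}|X_n=x_n^i,y_{n+1:n+\ell})}{p(y_{n+\ell+1:m}|y_{1:n+\ell})}. \tag{7}$$
When $R_n=0$, all the $R_{n,m}$ vanish.

Given the data and $\mathcal U_n$, the mean of $R_{n+L}$ is $R_{n,n+\ell+L}$. Apply Jensen's inequality, then (7), subadditivity of the square root, and (6). As $\sum_i\sqrt{\bar w^i}\le\sqrt N$, this yields
$$\mathbb E\sqrt{R_{n+L}}\le\sqrt N\,e^{-c_1L}\,\mathbb E\sqrt{R_n}\le e^{-c_1L/2}\,\mathbb E\sqrt{R_n},$$
provided that $c\le c_1$.

Take $j_0=\lfloor(T/2-2)/L\rfloor$ and $n=1+j_0L$. Then $n\le t-1$, $n+\ell\le T$ and $j_0L\ge T/2-3L\ge T/8$. By (2), the mean of $\widehat Z/Z$ given the data and $\mathcal U_n$ is $R_{n,T}$. By (7), $\mathbb E[R_{n,T}|\mathcal G_n]=R_n$. Since $\mathbb ER_1=1$, two more applications of Jensen's inequality give
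$$\mathbb E\sqrt{\widehat Z/Z}\le\mathbb E\sqrt{R_n}\le e^{-c_1T/16}.$$
It remains to take $c\le c_1/16$.

**Part 2.** The state $X_T$ is uniform and independent of $V_{2:T}$, and $X_{n-1}=A^{-1}X_n-A^{-1}V_n$. The reversed model is thus of the same type, with the integer matrix $A^{-1}$ and noise bound $\|A^{-1}\|\epsilon$. If $t<T/2$, apply Part 1 to this model, decreasing $c$ if necessary.

**Part 3.** The reversed chain can be realized on $\mathbb R^d$ as $X_{n-1}=A^{-1}(X_n-V_n+k_n)$, where $k_n$ is uniform on a set of representatives of $\mathbb Z^d/A\mathbb Z^d$. Start two copies at $x,x'\in[0,1)^d$ and drive them with the same $(V_n,k_n)$. After $j$ steps they differ by $A^{-j}(x-x')$. Hence $H_n(x)=p(y_{1:n}|X_n=x)$ satisfies
$$H_n(x)/H_n(x')\le e^{\Lambda(1+K)|x-x'|}.$$
Given the filter from time $T$ down to time $n$, the mean of $\widehat Z$ is $N^{-1}\sum_iH_n(x_n^i)$ times the product of the earlier average weights. Lemma B.3 completes the proof. ∎

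## Appendix B. Proof of Theorem 2.2

**Notation.** Write $P_n=P(z_n)$ and $\bar P_n=\mathrm{Id}-P_n$. Under (A2), let $A_n=A$. Under (A3), let
$$A_n=P_nDS(z_{n-1})P_{n-1}+\bar P_nDS(z_{n-1})\bar P_{n-1}.$$
In both cases $A_nP_{n-1}=P_nA_n$. With the choices made below, $A_n$ maps $\ker P_{n-1}$ bijectively onto $\ker P_n$.

For $n\le k$, let $\bar G_{nk}$ be $\bar P_k$ followed by the inverse of $A_k\cdots A_{n+1}:\ker P_n\to\ker P_k$. Put $G_{nk}=A_n\cdots A_{k+1}P_k$ for $n\ge k$, and $G_{nk}=-\bar G_{nk}$ for $n<k$. The recursion $\zeta_n=A_n\zeta_{n-1}+b_n$ on $[p,q]$ has exactly one solution with prescribed $P_p\zeta_p$ and $\bar P_q\zeta_q$, namely
$$\zeta_n=G_{np}\zeta_p+\bar G_{nq}\zeta_q+\sum_{k=p+1}^qG_{nk}b_k. \tag{8}$$

We need constants $a_j,\beta,r_0$ and $\rho\in(0,1)$ such that, along every reference path:

- **(i)** $\|G_{nk}\|\le a_{n-k}$, and $\|DS(z_{n-1}+e)-A_n\|\le\beta$ for $|e|\le r_0$;
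- **(ii)** $\sum_ja_j\rho^{-|j|}<\infty$, and $\kappa:=\beta\sum_ja_j\rho^{-|j+1|}<1$;
- **(iii)** $(\beta r_0+|v_n-u_n|)\sum_ja_j<r_0$.

Under (A2), take $a_j=\|G_j\|$, $\beta=\sup\|D\phi\|$, $\rho$ close to one and $r_0$ large.

Under (A3), the hyperbolic splitting is continuous. There are also continuous norms $|\cdot|_z$ in which $DS$ contracts stable vectors, and $DS^{-1}$ contracts unstable vectors, by a factor $\lambda<1$ [11]. The stable projection can be approximated uniformly by smooth projections $P$: mollify it and take the spectral projection for the eigenvalues near one.

Fix $\lambda<\lambda'<\rho<1$. If the approximation is close and $\delta$ is small, uniform continuity shows that $A_n$ contracts $\operatorname{ran}P_{n-1}$ by $\lambda'$ and expands $\ker P_{n-1}$ by $1/\lambda'$ in these norms. So we may take $a_j=C_0\lambda'^{|j|}$, where $C_0$ does not depend on how close the approximation is. Now make the following choices, in order.

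1. Choose $\beta$ so that $\kappa\le\frac14$.
2. Choose $P$, and an upper bound on $\delta$, so that $\|A_n-DS(z_{n-1})\|\le\beta/2$.
3. Choose $r_0$ so that (i) holds and the boundary terms in Lemma B.1 have norm at most $\frac14$.
4. Decrease $\delta$ until (iii) holds.

Below, $C$ denotes a constant depending only on $S$, $\Lambda$ and these choices. We write $F\asymp F'$ if $C^{-1}\le F/F'\le C$.

**Proof of Theorem 2.2.**

*Unbiasedness.* Condition on the $u_n$ and $v_n$, and change variables from $z_1$ to $x_1$, as Lemma B.1 permits. Under the reference law,
$$\mathbb E\,\Gamma_{1,T}=\mathbb E\int\prod_{n=1}^Tg_n(x_n)\,dx_1=Z .$$
After generation $n$ of Step 1, define the random measure
$$\overrightarrow\gamma_n=\prod_{k<n}\Big(\frac1N\sum_i\overrightarrow W_k^i\Big)\frac1N\sum_i\frac{\delta_{\omega^i_{1:n}}}{\overrightarrow\Gamma_{n-1}(\omega^i_{1:n-1})}.$$
Define $\overleftarrow\gamma_n$ symmetrically. By the selection rule, the conditional mean of $\overrightarrow\gamma_n$ is $\overrightarrow\gamma_{n-1}$ extended by one step of the reference chain. The same holds backwards.

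Likewise, given Steps 1 and 2, the mean of $\widehat Z$ is the integral of $\Gamma_{1,T}$ against $\overrightarrow\gamma_{t-1}$, the reference law of $\omega_t$, and $\overleftarrow\gamma_{t+1}$. Thus, at any stage, the conditional mean of $\widehat Z$ is the integral of $\Gamma_{1,T}$ against the current particle measures, with the remaining coordinates drawn from the reference law. In particular, $\mathbb E\widehat Z=Z$. Positivity follows from $J_{p,q}>0$.

*Cutting an interval.* Apply Lemma B.2 to $[p,q]$ and each of $[p,r]$, $[r+1,q]$, and sum the two geometric series. This gives
$$\Gamma_{p,q}\asymp\Gamma_{p,r}\,\Gamma_{r+1,q}. \tag{9}$$
Also $\Gamma_{n,n}=g_n(z_n)$, and $g_n(z)\asymp g_n(z')$ by (A1).

*Windows.* Suppose that $p=n-h>1$. In the notation of Lemma B.2,
$$\log\frac{\Gamma_{1,n}}{\Gamma_{1,n-1}}-\log\overrightarrow W_n=\sum_k\Big(\psi_k^{[1,n]}-\psi_k^{[1,n-1]}-\psi_k^{[p,n]}+\psi_k^{[p,n-1]}\Big).$$
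For $k\le n-h/2$, pair the terms whose intervals have the same left endpoint. The summand is then at most $C\rho^{n-k}$ in absolute value. For larger $k$, pair those with the same right endpoint, which gives the bound $C\rho^{k-p}$. The whole sum is therefore at most $C\rho^{h/2}$ in absolute value. If $n-h\le1$, the left side is zero.

Consequently $\overrightarrow\Gamma_n\asymp\Gamma_{1,n}$ when $h\ge B\log T$ and $B$ is large. Symmetrically, $\overleftarrow\Gamma_n\asymp\Gamma_{n,T}$.

*Variance.* The algorithm has $T$ stages, each making $N$ conditionally i.i.d. draws. After each stage, the conditional mean of $\widehat Z$ is an average of $H(\text{draw})$, where the function $H$ is determined by the earlier stages. By Lemma B.3, it suffices to prove that $\sup H\le C\inf H$. Up to a factor that does not depend on the draw, (9) gives:

- at forward stage $n$, $\;H=\mathbb E[\Gamma_{1,T}|\omega_{1:n}]/\overrightarrow\Gamma_{n-1}\asymp g_n(z_n)\,\mathbb E[\Gamma_{n+1,T}|z_n]$;
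- at backward stage $n$, $H$ is an integral of $\Gamma_{1,T}/\overleftarrow\Gamma_{n+1}\asymp g_n(z_n)\Gamma_{1,n-1}$ over $\omega_{1:n-1}$, against a measure that does not depend on the draw;
- at Step 3, $\;H=\Gamma_{1,T}/(\overrightarrow\Gamma_{t-1}\overleftarrow\Gamma_{t+1})\asymp g_t(z_t)$.

Under (A2), $\mathbb E[\Gamma_{n+1,T}|z_n]$ is constant, and the proof is complete.

Under (A3), $S$ is topologically conjugate to a hyperbolic automorphism, by the Franks–Manning theorem [11]. It is therefore topologically mixing. Covering the torus by finitely many small balls, we find an $m$ such that any two points are joined by an $m$-step reference path with every $u_k\in[-\delta/2,\delta/2]^d$. Moving the intermediate points within a fixed small radius keeps every $u_k$ in $(-\delta,\delta)^d$. So the $m$-step transition density of $(z_n)$ is bounded below by a positive constant. It is bounded above by $(2\delta)^{-d}$.

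By (9), $\Gamma_{n+1,T}\asymp\Gamma_{n+m,T}\prod_{n<k<n+m}g_k(z_k)$, with the product truncated at $T$ if necessary. Hence $\mathbb E[\Gamma_{n+1,T}|z_n]$ varies with $z_n$ by at most a constant factor. ∎

For block matrices $M=(M_{nk})$ with $d\times d$ blocks, we use the submultiplicative norm
$$\|M\|_*=\sum_j\rho^{-|j|}\max_n\|M_{n,n-j}\|.$$

**Lemma B.1.** *Problem (3) has exactly one solution with $\max_n|e_n|\le r_0$. For fixed $u_n$ and $v_n$, the map $z_p\mapsto x_p$ is a $C^1$ diffeomorphism of $\mathbb T^d$, and*
$$J_{p,q}=\frac{\det(\mathrm{Id}-M^z)}{\det(\mathrm{Id}-M^x)}>0.$$
*Here $M^x$ and $M^z$ act on sequences $\zeta_{p:q}$ by*
$$(M^x\zeta)_n=\sum_{k=p+1}^qG_{nk}\{DS(x_{k-1})-A_k\}\zeta_{k-1},$$
$$(M^z\zeta)_n=\sum_{k=p+1}^qG_{nk}\{DS(z_{k-1})-A_k\}\zeta_{k-1}+G_{np}\Theta_p\zeta_p+\bar G_{nq}\Theta_q\zeta_q,$$
*where $\Theta_p\zeta=(DP(z_p)\zeta)e_p$ and $\Theta_q\zeta=-(DP(z_q)\zeta)e_q$. Both matrices have norm $\|\cdot\|_*$ at most $\max(\kappa,\frac12)$.*

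*Proof.* Put $b_n(e)=S(z_{n-1}+e)-S(z_{n-1})-A_ne+v_n-u_n$. By (8), problem (3) is equivalent to
$$e_n=\sum_{k=p+1}^qG_{nk}b_k(e_{k-1}).$$
By (i)–(iii), the right side is a $\kappa$-contraction of the ball $\max_n|e_n|\le r_0$ into its interior. It is $C^1$ in $(z_p,e)$, so its fixed point is $C^1$ in $z_p$.

The sums defining $M^x$ and $M^z$ have norm at most $\kappa$, by (i) and (ii). The boundary terms vanish under (A2). Under (A3) they have norm $\mathcal O(r_0)$, and so at most $\frac14$ by our choice of $r_0$. Hence both determinants are positive.

Let $\Pi^x=DS(x_{q-1})\cdots DS(x_p)$, and define $\Pi^z$ likewise. Differentiating the boundary conditions in (3) gives
$$P_p\,dx_p=P_p(\mathrm{Id}-\Theta_p)\,dz_p,\qquad \bar P_q\Pi^x\,dx_p=\bar P_q(\mathrm{Id}-\Theta_q)\Pi^z\,dz_p.$$
Apply $\bar G_{pq}$ to the second equation and add the first. We obtain
$$\Xi^x\,dx_p=\Xi^z\,dz_p,\qquad \Xi^x=P_p+\bar G_{pq}\Pi^x,\quad \Xi^z=P_p(\mathrm{Id}-\Theta_p)+\bar G_{pq}(\mathrm{Id}-\Theta_q)\Pi^z. \tag{10}$$

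To identify the determinants, consider the two linear maps
$$\mathcal L\zeta=\big(P_p\zeta_p+\bar G_{pq}\zeta_q,\ (\zeta_n-A_n\zeta_{n-1})_{p<n\le q}\big),$$
$$\mathcal L^z\zeta=\big(P_p(\mathrm{Id}-\Theta_p)\zeta_p+\bar G_{pq}(\mathrm{Id}-\Theta_q)\zeta_q,\ (\zeta_n-DS(z_{n-1})\zeta_{n-1})_{p<n\le q}\big).$$
Formula (8) shows that $\mathcal L^z=\mathcal L(\mathrm{Id}-M^z)$. Eliminating $\zeta_{p+1:q}$ by a unit triangular change of variables gives $\det\mathcal L^z=\det\Xi^z$ and $\det\mathcal L=\det(P_p+\bar P_p)=1$. Thus $\det\Xi^z=\det(\mathrm{Id}-M^z)$. The same argument without boundary terms gives $\det\Xi^x=\det(\mathrm{Id}-M^x)$.

This proves the formula for $J_{p,q}$. Under (A2), $\Xi^x$ and $\Xi^z$ are block triangular in $E^s\oplus E^u$, which gives (4).

Finally, $z_p\mapsto z_p+e_p$ has positive Jacobian, so it is a covering map. It is homotopic to the identity, so it has degree one and is a diffeomorphism. ∎

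**Lemma B.2.** *For each interval $I=[p,q]$, we can write $\log\Gamma_{p,q}=\sum_n\psi_n^I$, with $\psi_n^I=0$ for $n\notin I$, in such a way that along every reference path*
$$|\psi_n^I-\psi_n^{I'}|\le C\rho^{\Delta(n)}\quad\text{for } n\in I\cap I',\qquad \Delta(n)=\operatorname{dist}(n,I\triangle I').$$

*Proof.* Let $I\ne I'$, $I\cap I'=[p_0,q_0]$, and $\zeta=e^I-e^{I'}$ on this interval. Then $\zeta_n=A_n\zeta_{n-1}+b_n$ with $|b_n|\le\beta|\zeta_{n-1}|$, so (8) applies.

If $I$ and $I'$ have the same left endpoint, the first term of (8) vanishes. Otherwise $p_0-1\in I\triangle I'$, and that term is at most $C\rho^{n-p_0}\le C\rho^{\Delta(n)}$. The second term is handled in the same way. Since $|\Delta(n)-\Delta(k)|\le|n-k|$, the quantity $s_*=\max_n\rho^{-\Delta(n)}|\zeta_n|$ satisfies $s_*\le C+\kappa s_*$. Hence
$$|e_n^I-e_n^{I'}|\le C\rho^{\Delta(n)}. \tag{11}$$

For $\|M\|_*<1$, we have $\log\det(\mathrm{Id}-M)=\sum_n\tau_n(M)$, where
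$$\tau_n(M)=-\int_0^1\operatorname{tr}\,[M(\mathrm{Id}-sM)^{-1}]_{nn}\,ds.$$
For $n\in I$, define
$$\psi_n^I=\log g_n(x_n^I)+\tau_n(M^{z,I})-\tau_n(M^{x,I}).$$
The first term satisfies the required bound, by (A1) and (11).

Let $M,M'$ be the matrices $M^x$ for $I$ and $I'$, or the matrices $M^z$, padded with zeros. We claim that
$$\|M_{ab}-M'_{ab}\|\le C\rho^{|a-b|}\big(\rho^{\Delta(a)}+\rho^{\Delta(b)}\big).$$
If $\Delta(a)=0$ or $\Delta(b)\le1$, this follows from the norm bound in Lemma B.1. Otherwise, the two entries are either both zero or given by the same expression, evaluated at $e_b^I$ and $e_b^{I'}$ respectively. That expression is Lipschitz in $e_b$ with constant $C\rho^{|a-b|}$, so (11) proves the claim.

The blocks of $(\mathrm{Id}-sM)^{-1}$ and $(\mathrm{Id}-sM')^{-1}$ are bounded by $C\rho^{|a-b|}$, and
$$M(\mathrm{Id}-sM)^{-1}-M'(\mathrm{Id}-sM')^{-1}=(\mathrm{Id}-sM)^{-1}(M-M')(\mathrm{Id}-sM')^{-1}.$$
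It follows that
$$|\tau_n(M)-\tau_n(M')|\le C\sum_{a,b}\rho^{|n-a|+|a-b|+|b-n|}\big(\rho^{\Delta(a)}+\rho^{\Delta(b)}\big)\le C\rho^{\Delta(n)}.$$
The last step uses $\rho^{|n-a|+\Delta(a)}\le\rho^{\Delta(n)}$ and the same inequality with $b$ in place of $a$. ∎

The last lemma is a version of the variance bound in [4].

**Lemma B.3.** *Let $(\mathcal M_j)_{j=0}^T$ be a martingale with $\mathcal M_0=Z$. Suppose that $\mathcal M_j=N^{-1}\sum_iH_j(\varsigma_j^i)$, where, given the past, the $\varsigma_j^i$ are i.i.d. and $H_j$ is a fixed positive function with $\sup H_j\le B\inf H_j$. Then $\operatorname{Var}(\mathcal M_T/Z)\le(1+B/N)^T-1$.*

*Proof.* Conditionally on the past, $\mathbb EH_j=\mathcal M_{j-1}$ and $\mathbb EH_j^2\le(\sup H_j)\,\mathbb EH_j\le B\mathcal M_{j-1}^2$. So the conditional second moment of $\mathcal M_j$ is at most $(1+B/N)\mathcal M_{j-1}^2$. Iterating over $j$ gives the result. ∎

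## References

[1] Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B* 72.

[2] Briers, M., Doucet, A. and Maskell, S. (2010). Smoothing algorithms for state-space models. *Ann. Inst. Statist. Math.* 62.

[3] Bröcker, J. and Del Magno, G. (2017). Asymptotic stability of the optimal filter for random chaotic maps. *Nonlinearity* 30.

[4] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47.

[5] Chorin, A. J. and Tu, X. (2009). Implicit sampling for particle filters. *Proc. Natl. Acad. Sci. USA* 106.

[6] Du, H. and Smith, L. A. (2014). Rising above chaotic likelihoods. arXiv:1410.2568.

[7] Einsiedler, M. and Schmidt, K. (1997). Markov partitions and homoclinic points of algebraic $\mathbb Z^d$-actions. *Proc. Steklov Inst. Math.* 216.

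[8] Fasiolo, M., Pya, N. and Wood, S. N. (2014). A comparison of inferential methods for highly non-linear state space models in ecology and epidemiology. arXiv:1411.4564.

[9] Fearnhead, P., Wyncoll, D. and Tawn, J. (2010). A sequential smoothing algorithm with linear computational cost. *Biometrika* 97.

[10] Grebogi, C., Hammel, S. M., Yorke, J. A. and Sauer, T. (1990). Shadowing of physical trajectories in chaotic dynamics: containment and refinement. *Phys. Rev. Lett.* 65.

[11] Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press.

[12] Kay, S. and Nagesha, V. (1995). Methods for chaotic signal estimation. *IEEE Trans. Signal Process.* 43.

[13] Nguyen, T. N. M., Le Corff, S. and Moulines, E. (2016). On the two-filter approximations of marginal smoothing distributions in general state space models. arXiv:1605.08534.

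[14] Oljača, L., Kuna, T. and Bröcker, J. (2021). Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190.

[15] Persing, A. and Jasra, A. (2012). Marginal likelihood computation for hidden Markov models via generalized two-filter smoothing. arXiv:1209.0185.

[16] Wouters, J. and Bouchet, F. (2015). Rare event computation in deterministic chaotic systems using genealogical particle analysis. arXiv:1511.02703.
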